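# Outward Neighborliness and Sparse Nonnegative Recovery: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a $d\times n$ matrix, let $1\le k<n$, and let $P$ be the convex hull of the origin and the columns of $A$. A theorem of Donoho and Tanner equates outward $k$-neighborliness of $P$ with recovery of all nonnegative $k$-sparse vectors by linear programming. We give a short, self-contained proof. One direction is a single identity. In the other we minimize a sum of exponentials over the nullspace of $A$, and the gradient at the minimum exposes the required face. No duality theorem, rank argument or theory of simplicial faces is used.

The original wording needs two corrections, and examples show that neither can be omitted. Uniqueness holds among solutions of minimal sum, rather than among all nonnegative solutions. Also, no $k$ columns may have the origin in their convex hull. With these corrections, recovery is equivalent to the columns being distinct vertices of an outwardly $k$-neighborly $P$, with no general position assumption.

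**Key Words and Phrases:** Neighborly Polytopes. Sparse Recovery. Linear Programming. Dual Certificates. Theorems of the Alternative.

## 1 Introduction

Suppose we observe $y=Ax_0$, where $A$ is a real $d\times n$ matrix, typically with $d<n$, and the unknown $x_0$ is nonnegative and sparse. The combinatorial approach to finding $x_0$ minimizes the number $\|x\|_0$ of nonzero entries:

$$(NP)\qquad \min \|x\|_0 \ \text{ subject to } Ax=y,\quad x\ge 0 .$$

Its convex surrogate minimizes their sum:

$$(LP)\qquad \min 1'x \ \text{ subject to } Ax=y,\quad x\ge 0 .$$

Donoho and Tanner [3] found that the success of the surrogate is governed by a polytope. Write $a_1,\dots,a_n$ for the columns of $A$, put $a_0=0$, and let

$$P=\operatorname{conv}\{a_0,a_1,\dots,a_n\}.$$

Put $N=n$ if $0\in\operatorname{conv}\{a_1,\dots,a_n\}$, and $N=n+1$ otherwise. A set of vertices *spans a face* if its convex hull is a face. The polytope $P$ is *outwardly $k$-neighborly* if any $k$ nonzero vertices span a face. This is a variant of Gale's neighborliness [4].

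Section 2 proves the main theorem of [3] in the following form.

**Theorem 1.** *Let $A$ be a $d\times n$ matrix and let $1\le k<n$. The following are equivalent.*

- **(G)** *$P$ has $N$ vertices and is outwardly $k$-neighborly, and no $k$ columns of $A$ have the origin in their convex hull.*
- **(R)** *Every $x_0\ge0$ with at most $k$ nonzeros is the unique solution of $(LP)$ for $y=Ax_0$.*

### 1.1 The Statement

Theorem 1 departs from the wording of [3, Theorem 1] in two places. In both, the literal wording is false.

First, that wording makes $x_0$ the only nonnegative solution of $Ax=y$. Take $k=1$ and columns $(1,0)$, $(0,1)$, $(1,1)$. Then $P$ is a square, has $N=4$ vertices and is outwardly $1$-neighborly. Yet the unit vectors satisfy $Ae_3=A(e_1+e_2)$. Property (R) is the one stated in the abstract of [3] and treated in its proof.

Second, the clause about the origin does not appear in [3]. Take $k=2$ and columns $(1,0)$, $(-1,0)$, $(0,1)$. Then $P$ is a triangle with $N=3$ vertices, any two of which span an edge. But $x_0=e_1+e_2$ gives $y=0$, and $(LP)$ returns $0$. The same happens for any $2$-neighborly polytope translated so that the midpoint of an edge is the origin.

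The added clause costs nothing, since the theorem shows it to be *necessary* for (R). It is redundant unless the origin lies both in the convex hull of the columns and on the relative boundary of $P$ (Corollary 3.2). The converse direction as worded in [3] follows from ours, whose hypothesis is weaker. The values $k\ge n$ are degenerate; see Section 4.2.

### 1.2 Earlier Work

The argument in [3] passes through unique representation on simplicial faces and a correspondence between faces of the simplex and faces of $P$. These are its Lemmas 2.2 and 2.3, stated there without proof and with a reference to similar lemmas in [2].

Zhang [11] and Khajehnejad, Dimakis, Xu and Hassibi [7] characterized (R) by a sign condition on the nullspace; see also [6, Proposition 2.1]. The passage between competing solutions and null vectors used below is the one behind their criterion. Saunderson and Chandrasekaran [9] gave a conic version of the theorem under an extra hypothesis on the nullspace.

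Closest to our proof is the work of Zhao [12]. His *range space property* is condition (2.1) below. He derives it from uniqueness by the strict complementarity theorem of linear programming. He gets uniqueness back from complementary slackness and a rank condition.

Minimizing exponentials to prove a theorem of the alternative is also a known device. See Borwein and Lewis [1, Section 2.2] for Gordan's theorem, and Rogers [8] for the construction of martingale measures. Our converse is in substance such a proof of Stiemke's alternative [10].

Our contribution is to shorten the proof in two ways. We take the face belonging to the $k$ smallest entries of the *error*, instead of the support of $x_0$, which removes all questions of rank and simpliciality. We then use the exponential device to write down the exposing functional directly.

### 1.3 Contents

Section 2 contains the whole proof. Section 3 recovers simpliciality and the equivalence of $(NP)$ and $(LP)$ as consequences, and treats the clause about the origin. Section 4 compares proofs and discusses the range of $k$.

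## 2 Equivalence

### 2.1 Preliminaries

As in [3], a *face* of $P$ is the set where some linear functional attains its maximum over $P$. We say that the functional *exposes* the face. A *vertex* is a one-point face.

If $P$ is the convex hull of a finite list of points, a convex combination attains the maximum exactly when all its weight is on listed points that do. So *a face is the convex hull of the listed maximizers*, and every vertex is on the list.

It follows that *$P$ has $N$ vertices if and only if the columns are $n$ distinct vertices*. For $N=n$, use the list $a_1,\dots,a_n$. For $N=n+1$, use the list $a_0,\dots,a_n$ and note that $0$ is a vertex different from every column. Indeed, the point $u\neq0$ of least norm in $\operatorname{conv}\{a_1,\dots,a_n\}$ satisfies $u'a_j\ge u'u>0$ for $j\ge1$, so $-u$ exposes $0$.

Below, $S$ is a subset of $\{1,\dots,n\}$, and $j\notin S$ ranges over the rest of that set. A *certificate* for $S$ is a vector $c\in\mathbf R^d$ with

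$$c'a_j=1\quad (j\in S),\qquad c'a_j<1\quad (j\notin S). \tag{2.1}$$

### 2.2 Theorem 1, Forward Direction

Assume (G). Let $x_0\ge0$ have at most $k$ nonzeros, and let $x\ge0$ satisfy $Ax=Ax_0$. Put $h=x-x_0$, and let $S$ index the $k$ smallest entries of $h$, breaking ties arbitrarily. Since $h$ has at most $k$ negative entries, $h_j\ge0$ for $j\notin S$. Since $k<n$, the maximum entry of $h$ is attained outside $S$.

By (G), the columns are distinct nonzero vertices, and $F=\operatorname{conv}\{a_j:j\in S\}$ is a face missing $0$. It misses the other columns too, since a vertex is not a convex combination of other points of $P$. A functional exposing $F$ has positive maximum, because $0\in P\setminus F$. Scaled to have maximum $1$, it is a certificate $c$ for $S$. As $Ah=0$,

$$1'h\;=\;1'h-c'Ah\;=\;\sum_{j\notin S}(1-c'a_j)\,h_j . \tag{2.2}$$

If $h$ has a positive entry, the right side is positive, so $1'x>1'x_0$. If not, the right side is zero; then $h\le0$ and $1'h=0$, so $x=x_0$. This is (R). $\square$

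### 2.3 Theorem 1, Converse Direction

Assume (R), and fix $S$ with $1\le|S|\le k$. Define

$$\Phi(h)=e^{1'h}+\sum_{j\notin S}e^{-h_j},$$

and let $m(h)$ be the largest of the exponents $1'h$ and $-h_j$, $j\notin S$.

We claim that $m(h)>0$ for every nonzero $h\in\ker A$. Otherwise, split $h=h^+-h^-$ into positive and negative parts. Then $h^-$ is supported in $S$, while $h^+\ne h^-$, $Ah^+=Ah^-$ and $1'h^+\le1'h^-$. This contradicts (R) for $x_0=h^-$.

By homogeneity and compactness of the unit sphere, there is $\gamma>0$ with $m(h)\ge\gamma\|h\|$ on $\ker A$. Thus $\Phi(h)\ge e^{\gamma\|h\|}$ there, and $\Phi$ attains its minimum over $\ker A$ at some $h^*$. The gradient $\nabla\Phi(h^*)$ is orthogonal to $\ker A$, so it lies in the range of $A'$. Write $\nabla\Phi(h^*)=e^{1'h^*}A'c$. In coordinates,

$$c'a_j=1\quad(j\in S),\qquad c'a_j=1-e^{-1'h^*-h^*_j}<1\quad(j\notin S).$$

So $c$ is a certificate. Since also $c'a_0=0<1$, it exposes $\operatorname{conv}\{a_j:j\in S\}$ as a face containing neither the origin nor any other column.

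Taking $|S|=1$ shows that the columns are distinct nonzero vertices. Hence $P$ has $N$ vertices, and its nonzero vertices are exactly the columns. Taking $|S|=k$ gives the rest of (G). $\square$

## 3 Corollaries

Simpliciality of the low-dimensional faces is an input to the proof in [3]. Here it is a consequence.

**Corollary 3.1.** *Let $1\le k<n$ and assume (G).*

*(a) For $1\le\ell\le k$, any $\ell$ columns are linearly independent and span a face of $P$, which is an $(\ell-1)$-simplex missing the origin.*

*(b) Every $x_0\ge0$ with at most $k$ nonzeros is the unique solution of $(NP)$ for $y=Ax_0$.*

**Proof.** Two nonnegative vectors with at most $k$ nonzeros and the same image under $A$ are equal, because by (R) each is the unique solution of the same linear program. This gives (b). Applied to the positive and negative parts of a null vector with at most $k$ nonzeros, it gives the independence in (a). The faces were constructed in Section 2.3. $\square$

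Theorem 1 therefore remains true if neighborliness is defined using all sets of *at most* $k$ vertices, or if the faces spanned are required to be simplices.

**Corollary 3.2.** *Let $1\le k<n$. Suppose the origin lies outside the convex hull of the columns, or in the relative interior of $P$. Then (R) holds if and only if $P$ has $N$ vertices and is outwardly $k$-neighborly.*

**Proof.** We must check that the last clause of (G) follows from the others. In the first case it holds trivially. In the second, no proper face contains $0$, since a linear functional maximized at a relative interior point is constant on $P$. The columns are $n\ge2$ distinct vertices, so each is a proper face and hence nonzero. Any $k$ of them therefore span a face. This face is proper because $k<n$, so it misses $0$. $\square$

If the all-ones vector lies in the row space of $A$, all solutions of $Ax=y$ have the same sum. In that case (R) does give uniqueness among all nonnegative solutions.

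## 4 Discussion

### 4.1 What the Proof Avoids

Any proof must turn a face into a uniqueness statement, and must produce an exposing functional from a uniqueness statement. Table 1 shows how each task is done.

| | From face to uniqueness | From uniqueness to face |
|---|---|---|
| Donoho–Tanner [3] | Simplicial faces and unique representation (Lemmas 2.2, 2.3) | Converse halves of the same lemmas, proofs omitted |
| Zhao [12] | Complementary slackness and a rank condition (Lemma 2.5) | Strict complementarity, quoted, for an auxiliary program (Lemma 2.3) |
| Section 2 | Identity (2.2) | The gradient of $\Phi$ at its minimum |

*Table 1: Ingredients of three arguments.*

One can also join the nullspace criterion of [7, 11] to the classical description of faces by Gale transforms [5, Section 5.4]. That description rests on a separation theorem, and the rank question must still be settled. Section 2 quotes no such result. Its only tools are existence of minima by compactness, the first-order condition at a minimum, and the identity $(\ker A)^\perp=\operatorname{range}A'$.

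### 4.2 The Range of $k$

Suppose $d<n\le k$. Then (R) always fails, because the positive and negative parts of a nonzero null vector are distinct, have at most $k$ nonzeros, and have the same image.

If (G) is read with "at most $k$" in place of "$k$", it fails too, so the equivalence persists. Indeed, under that reading (G) supplies a certificate for every $S$, with $c=0$ for the empty set. Applying (2.2) with $S=\{j:h_j<0\}$ gives $1'h>0$ for every nonzero $h\in\ker A$. This cannot hold for both $h$ and $-h$.

If (G) is read with exactly $k$ vertices, the restriction $k<n$ is needed. The four columns $(\pm1,\pm1,1)$ span the base of a square pyramid with apex $0$, so (G) holds for $k=n=4$, while (R) fails.
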